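# SGD AND WEIGHT DECAY ALMOST SURELY COLLAPSE A HIDDEN LAYER TO A RANK INDEPENDENT OF THE BATCH SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the long-run behavior of ReLU and leaky ReLU classifiers trained by mini-batch SGD with weight decay and a generic non-vanishing learning rate. Earlier bounds place a weight matrix near rank $NB$, for $N$ patches and batch size $B$, provided a batch gradient is small. For two-layer networks, we remove the gradient hypothesis and the dependence on $N$ and $B$. Almost surely, either the hidden weights vanish or their normalized matrix converges to the matrices of rank at most $\kappa$. For leaky ReLU, $\kappa=2$. For ReLU, $\kappa$ counts the connected components of a graph on the training data, and this bound is sharp. The result holds at every width and initialization. It covers arbitrary labels when the hidden layer has slightly more weight decay than the output layer, and separable data when the decays are equal. A variant applies to the last hidden layer at any depth. The wait for collapse can be exponential in $B$, and full-batch descent may never collapse.

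## 1 INTRODUCTION

Mini-batch stochastic gradient descent (SGD) influences which solution a neural network learns. One well-documented effect is that, together with weight decay, it favors weight matrices of low rank. The paper *SGD and Weight Decay Provably Induce a Low-Rank Bias in Neural Networks* (Anonymous) explains this through the rank of a batch gradient. Its Thm. 1 states that a layer $W$ acting on $N$ patches satisfies

$$\min_{\operatorname{rank}M\le NB}\Big\|\tfrac{W}{\|W\|}-M\Big\|\le \frac{1}{2\lambda\|W\|}\min_{|\tilde S|=B}\|\nabla_W L_{\tilde S}\|,$$

where $L_{\tilde S}$ is the regularized batch loss. The right-hand side need not tend to zero during training, and $NB$ can exceed the dimensions of $W$. The inequality therefore leaves open which rank SGD actually approaches.

We answer this question for the hidden layer of a binary classifier. All neurons see the same batches, and we show that this shared noise eventually merges them into a few groups.

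The contributions are as follows:

- Thm. 1 replaces $NB$ by a number $\kappa$ determined by the data, and replaces the right-hand side by a quantity that almost surely tends to zero. It assumes nothing about convergence, gradient size, width or initialization. We have $\kappa=2$ for leaky ReLU, and $\kappa\le2$ for ReLU layers with biases and nonnegative inputs, including convolutional ones.
- Thm. 2 extends the rank-two conclusion to a leaky ReLU layer on top of trained layers of any depth.
- Props. 1-2 show that $\kappa$ is optimal for ReLU and that the collapse is caused by mini-batching.

The earlier inequality remains broader in scope, since it applies to every layer and every differentiable loss.

### 1.1 RELATED WORK

A later version of the paper above (Galanti et al., 2022) assumes instead that the ratio of consecutive weight norms tends to one. It obtains error $\epsilon$ at rank $NB\log(2/\epsilon)/(2\mu\lambda)$, where $\mu$ is the learning rate. Chen et al. (2024) obtain approximate rank two for two-layer ReLU networks, and rank one for constant weight decay, assuming that every batch gradient is small. Two-direction limits of gradient flow are known for orthogonally separable data (Phuong & Lampert, 2021) and, with leaky ReLU, for nearly orthogonal data (Frei et al., 2023). For regression in a mean-field limit with vanishing injected noise, Liang et al. (2026) bound the number of neuron directions by $2\mathcal P-1$, where $\mathcal P$ counts the linear dichotomies of the inputs.

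The closest mechanism is that of Wang & Jacot (2023). In deep linear networks, they use rare sample sequences to enter absorbing sets of low rank. We borrow this strategy. With a nonlinear activation, however, arbitrarily close neurons can be split by a sample that activates only one of them. Chen et al. (2023) give local conditions for attraction to merged neurons in a diffusion model. Zhao et al. (2026) study a pair of nearly identical neurons and exploit the increasing rarity of the inputs that separate them. The same idea underlies our Lem. 5. Our theorem is global, holds with probability one on a finite training set, and bounds the final number of groups sharply.

Combining local stability with accessibility is standard in synchronization by noise (Flandoli et al., 2017; Newman, 2020). We also use the balancedness quantity of Du et al. (2018), the contraction theorem of Birkhoff (1957), and the perceptron argument of Novikoff (1962).

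## 2 PROBLEM SETUP

The training set is $S=\{(x_i,y_i)\}_{i=1}^m$, with $y_i\in\{\pm1\}$. The loss $\ell$ is continuously differentiable and satisfies
$$-1\le\ell'<0,\qquad c_\ell:=\sup_\zeta\big(-\zeta\ell'(\zeta)\big)<\infty.$$
The logistic loss is an example. For a network $f$ with hidden weights $W$ and output weights $a$, the batch objective is
$$L_{\tilde S}=\frac1B\sum_{i\in\tilde S}\ell(y_if(x_i))+\lambda\|W\|^2+\lambda_a\|a\|^2,\qquad 0<\lambda_a\le\lambda\le1.$$

**Optimization.** At step $t$, SGD draws a batch uniformly from $\mathcal B$ and takes a gradient step of size $\mu_t$. The family $\mathcal B$ consists of either all $B$-subsets or all $B$-tuples of samples. The rate $\mu_t$ is uniform on $[(1-\eta)\mu,\mu]$, where $\eta\in(0,1/2]$ may be arbitrarily small. All draws are independent. By Fubini's theorem, Thm. 1 also holds for almost every fixed schedule in this interval. We always take $\mu\le\min(1/8,\lambda_a)$.

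**Notation.** Norms are Euclidean or Frobenius. A superscript $+$ denotes the next iterate, and $\mathcal F_t$ is the history before step $t$. We write $p=1/|\mathcal B|$, $\rho=1-2\mu_t\lambda$ and $\rho_a=1-2\mu_t\lambda_a$.

### 2.1 ARCHITECTURES

An input $x$ consists of patches $x^1,\dots,x^N\in\mathbb R^d$ of norm at most one. The network is
$$f(x)=\sum_{j=1}^n\frac{a_j}{N}\sum_{l=1}^N\sigma(w_j\cdot x^l),\qquad \sigma(\zeta)=\max(\zeta,\alpha\zeta),\quad 0\le\alpha<1,$$
where $w_j$ is row $j$ of $W$ and $\sigma'(0)=\alpha$. This is a convolutional layer with average pooling and a linear readout. The case $N=1$ is fully connected. Biases are represented by a constant coordinate.

**Neurons.** Put $r_i=-\ell'(y_if(x_i))$. A neuron $(w,a)=(w_j,a_j)$ evolves by
$$w^+=\rho w+\mu_tag,\qquad a^+=\rho_aa+\mu_t\,g\cdot w,\qquad g=\frac1{BN}\sum_{i\in\tilde S}\sum_{l=1}^N r_iy_i\sigma'(w\cdot x_i^l)x_i^l.\tag{1}$$
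Its *pattern* is the set of training patches $x$ with $w\cdot x>0$. It *responds* to $x$ if $\sigma'(w\cdot x)>0$, and to a batch if it responds to a patch in that batch. It is *dead* if it responds to no training patch. Death is permanent, and is possible only when $\alpha=0$.

## 3 THEORETICAL RESULTS

Let $X_y$ be the set of training patches with label $y$. We work in either of two regimes.

- **(A) Arbitrary labels.** The decays satisfy $\lambda\ge\lambda_a+\mu$.
- **(B) Equal decay.** We have $\lambda=\lambda_a$, and there are a unit vector $e$ and $\gamma>0$ with $y\,e\cdot x\ge\gamma$ for all $x\in X_y$ and both labels $y$.

For small learning rates, (A) also covers a common decay $\lambda_0$ with the output learning rate multiplied by any $\theta\in[\lambda_0^2,1)$. Indeed, $(\theta^{1/4}W,\theta^{-1/4}a)$ then follows equation 1 with decays $\lambda_0/\sqrt\theta$ and $\lambda_0\sqrt\theta$.

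Call a batch *pure* if its samples share a label and, for each training patch $x$, the sign of $x'\cdot x$ is the same for all patches $x'$ in the batch.

**Assumption 1.** *The minimum $c_0$ of $|x\cdot x'|$ over training patches is positive, and each sample belongs to a pure batch in $\mathcal B$.*

This holds in each of the following cases:

1. $N=1$, no inner product between inputs vanishes, and sampling is with replacement or $B=1$.
2. $N$ is arbitrary, all inner products between patches are positive, and each class has at least $B$ samples.

Positivity holds for nonnegative inputs with a bias coordinate. It also holds for any data whose bias coordinate exceeds the norm of the remaining coordinates.

For ReLU we need one more condition. A set *positively spans* $\mathbb R^d$ if every nonzero vector has positive inner product with one of its elements.

**Assumption 2 (only for $\alpha=0$).** *For each label $y$, either $X_y$ positively spans $\mathbb R^d$, or $X_{-y}$ lies in an open half-space bounded by a hyperplane through the origin.*

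This is automatic with biases, in case 2 above, and in regime (B).

For $\alpha=0$, join two patches of $X_y$ when their inner product is positive, and let $\kappa_y$ be the number of connected components. For $\alpha>0$, let $\kappa_y=1$. Define
$$\kappa=\kappa_++\kappa_-.$$
In case 2 above, $\kappa\le2$.

### 3.1 LOW-RANK COLLAPSE IN NEURAL NETWORKS

The lemmas below are proved in Appendix A. They use the assumptions above and require $\mu\le\mu_0$, where $\mu_0>0$ depends only on $S,\ell,\alpha,B,\lambda_a$. For leaky ReLU in regime (A), $\mu_0=\min(1/8,\lambda_a)$ suffices. Other constants may also depend on $\mu,\lambda,\eta$.

**Lemma 1.** *The quantity $E_t=\|W_t\|^2+\|a_t\|^2$ never exceeds $\max(E_0,4c_\ell/\lambda_a)$. After a deterministic time, it is at most $1+4c_\ell/\lambda_a$.*

We restart the clock at that time. Since $|f(x_i)|\le E_t$, all $r_i$ are then at least some $r_0(\ell,\lambda_a)>0$. Thus
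$$g=\sum_x c_xy_xx,\qquad \sum_xc_x\le1,\tag{2}$$
where the sum runs over the patches of the batch and $y_x$ is the label of $x$. We have $c_x\ge b$ if the neuron responds to $x$, and $c_x=0$ otherwise. Here $b=r_0/(BN)$ for ReLU and $b=\alpha r_0/(BN)$ for leaky ReLU.

For $a\ne0$, define the neuron's *sign* $s=\operatorname{sign}a$, and put $z=w/|a|$ and $u=sg$. Whenever $D:=\rho_a+\mu_tu\cdot z$ is positive, the sign is preserved and
$$z^+=(\rho z+\mu_tu)/D.\tag{3}$$
Neurons with the same sign and pattern follow the same map. We study this map on the compact convex set
$$K_s=\{\|z\|\le1\}\ \text{ in (A)},\qquad K_s=\Big\{s\,e\cdot z\ge\tfrac\gamma2,\ \ \|z\|^2\le1+\tfrac12(e\cdot z)^2\Big\}\ \text{ in (B)}.$$

**Lemma 2.** *A neuron with $z\in K_s$ keeps its sign and stays in $K_s$, with $D\in[1/2,2]$. By its next response, it enters a fixed compact set $K_s'\subset\operatorname{int}K_s$, which it never leaves. We then call it* trapped.

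*There are $C_1$ and $q<1$ with the following property. If two trapped neurons share their sign and pattern over a period containing $k$ responses, then $\|z-\tilde z\|$ is multiplied by at most $C_1q^k$ over that period.*

A *survivor* is a neuron that is eventually trapped and never dies. To compare survivors with other neurons, we remove the decay by setting
$$(\hat w_t,\hat a_t)=(w_t,a_t)\Big/\prod_{\tau<t}(1-2\mu_\tau\lambda).$$

**Lemma 3.** *There is $c_1>0$ such that a neuron trapped at time $t$ has $|\hat a_{t'}|\ge c_1|\hat a_t|$ for all $t'\ge t$. There are also constants $1\le\Gamma<\Gamma'$, with $\Gamma(1-\mu\lambda)<1$, such that almost surely:*

- *each survivor has $\liminf_t|\hat a_t|^{1/t}\ge\Gamma'$;*
- *every other neuron has $\|\hat w_t\|=O(\Gamma^t)$.*

Contraction lasts only while patterns agree. The next lemma bounds how closely a neuron approaches a change of pattern.

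**Lemma 4.** *There are $\beta\in(0,1)$ and $C_2$ for which $V(z)=\sum_x|z\cdot x|^{-\beta}$, summed over training patches, satisfies the following. Count time from a stopping time at which the neuron is trapped. Let $H_t$ be the event that it is not dead at time $t-1$, with $H_0$ certain. Then*
$$\mathbb E[V(z_t)\mathbf 1_{H_t}\mid\mathcal F_0]\le V(z_0)+C_2.$$
*Moreover, almost surely each survivor has $\|z_t\|\ge t^{-2/\beta}$ for all large $t$.*

Two trapped neurons *merge* if their signs and patterns agree at all sufficiently large times. Close neurons are likely to merge, and suitable batches bring neurons close.

**Lemma 5.** *For every $V_0<\infty$ there is $\delta>0$ with the following property. If, at a stopping time, two trapped neurons of the same sign satisfy*
$$V(z)\le V_0,\qquad\|z-\tilde z\|\le\delta,\tag{4}$$
*then they merge with conditional probability at least $1/2$.*

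**Lemma 6.** *There is $V_0$ such that for every $\delta>0$ there is $T$ with the following property. Given any $\kappa_s+1$ trapped neurons of sign $s$, one can adaptively choose at most $T$ batches after which one of them is dead or two satisfy equation 4. This holds for all learning rates in the allowed interval.*

**Theorem 1.** *Suppose that Assumptions 1-2 hold and $\mu\le\mu_0$, in regime (A) or (B). For every width and initialization, there are a constant $c>0$ and a finite random variable $C$ such that, almost surely, the following hold for all large $t$.*

*(i) If there is a survivor, then*
$$\min_{\operatorname{rank}M\le\kappa}\Big\|\tfrac{W_t}{\|W_t\|}-M\Big\|\le Ce^{-ct}.$$
*Otherwise, $\|W_t\|\le Ce^{-ct}$.*

*(ii) Uniformly over inputs with patches in the unit ball, $f_t$ is within $Ce^{-ct}$ of a network with at most $\kappa_+$ positive and $\kappa_-$ negative neurons.*

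*Proof.* Take $V_0$ from Lem. 6, then $\delta$ from Lem. 5, and then $T$ from Lem. 6. Fix a sign $s$ and a set $J$ of $\kappa_s+1$ neurons. Let $G$ be the event that some neuron of $J$ dies or two of them merge.

Suppose all neurons of $J$ are trapped with sign $s$ at time $t$. SGD follows the choices of Lem. 6 with conditional probability at least $p^T$, so $\mathbb P(G\mid\mathcal F_t)\ge p^T/2$. Trapping is permanent, and Lévy's zero-one law gives $\mathbb P(G\mid\mathcal F_t)\to\mathbf 1_G$. Hence $G$ occurs almost surely whenever all of $J$ is eventually trapped with sign $s$.

Merging is an equivalence relation, and there are finitely many sets $J$. The survivors of sign $s$ therefore form at most $\kappa_s$ classes. Choose a representative $j^*$ for the class of each survivor $j$.

A neuron that is not dead responds with conditional probability at least $1/m$. By the martingale strong law, a survivor's responses have lower density at least $1/m$. Lem. 2 then shows that $\|z_j-z_{j^*}\|$ decays exponentially, at a deterministic rate.

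Let $M_t$ have row $|a_j|z_{j^*}$ for each survivor $j$, and zero in all other rows. Its rank is at most $\kappa$. By Lem. 4, the error in a survivor's row is eventually at most
$$|a_j|\|z_j-z_{j^*}\|\le\|W_t\|\,t^{2/\beta}\|z_j-z_{j^*}\|.$$
If $j$ is not a survivor and $j'$ is one, Lems. 3-4 give
$$\frac{\|w_j\|}{\|W_t\|}\le\frac{\|\hat w_j\|}{|\hat a_{j'}|\|z_{j'}\|}\le(\Gamma/\Gamma')^te^{o(t)}.$$
Also, every non-survivor has $\|w_j\|=O\big((\Gamma(1-\mu\lambda))^t\big)$. This proves (i).

For (ii), delete the non-survivors and replace each $z_j$ by $z_{j^*}$. The weights are bounded and $\sigma$ is Lipschitz, so the output changes by an exponentially small amount. By homogeneity, each class now acts as one neuron. ∎

The vanishing alternative is easily excluded. Suppose some neuron starts in $K_s$ with $w\ne0$. In (A), this only requires $0<\|w_j\|\le|a_j|$ for one $j$. If $\alpha>0$, that neuron survives. It also survives almost surely if the training patches positively span $\mathbb R^d$. Death then requires $z=0$, and equation 3 sends a nonzero $z$ to zero for at most one value of $\mu_t$.

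We next allow the patches to be outputs of lower layers that are themselves being trained.

**Theorem 2.** *Let $\alpha>0$, assume (A), and suppose some batch in $\mathcal B$ has a single label. Allow the patches to vary with time, subject to two conditions:*

- *All patches have norm at most one, and any two, at any two times, have inner product at least $c_0>0$.*
- *The patches at time $t+1$ are determined by $\mathcal F_t$ and the batch at step $t$.*

*If $B>1$, multiply each sample's term in $g$ by a fresh independent factor, uniform on $[1-\eta,1]$ and shared by all neurons. Then Thm. 1(i) holds with $\kappa=2$.*

The first condition holds for normalized nonnegative features with a bias coordinate. The second holds when the lower layers use backpropagation with a deterministic learning rate. Their depth and width are unrestricted. The proof is in Appendix A.

### 3.2 DEGENERACY AND THE ROLE OF THE BATCH SIZE

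Collapse can occur even when it harms the fit. Let $N=1$ and $\kappa_\pm\le1$. By Thm. 1(ii), the network approaches functions of the form $\sigma(v\cdot x)-\sigma(v'\cdot x)$. If such a function has positive margin on all samples, then $v-v'$ separates them, since $\sigma$ is nondecreasing (compare Sarussi et al., 2021). On data that no linear function strictly separates, we conclude that at every width,
$$\limsup_{t\to\infty}\ \min_i y_if_t(x_i)\le0\quad\text{almost surely}.$$

The following propositions, proved in Appendix A, use ReLU, $N=1$ and sampling with replacement. They hold in both regimes for sufficiently small $\mu$. The first shows that $\kappa$ cannot be lowered.

**Proposition 1.** *For every $d\ge1$ and sufficiently small $\lambda$, there are a training set with $\kappa=d$ and an initialization for which, almost surely, the $d$-th singular value of $W_t/\|W_t\|$ does not tend to zero.*

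The second separates SGD from full-batch descent and shows how $B$ affects the waiting time.

**Proposition 2.** *For every $d\ge2$, there are a training set of size $m=d+1$ and an initialization of a $d\times d$ layer such that:*

*(i) under SGD with any batch size, $W_t/\|W_t\|$ almost surely approaches the matrices of rank one;*

*(ii) under full-batch descent with the same schedule, $W_t$ has condition number at most $5$ for all $t$;*

*(iii) under SGD, with probability at least $1-Tde^{-B/(8m)}$, every $W_t$ with $t\le T$ has condition number at most $5$ after rescaling its rows.*

## 4 CONCLUSIONS

In the settings studied here, SGD with weight decay approaches a rank bounded independently of the width, the batch size and the learning rate. No near-convergence hypothesis is needed. The batch size instead affects how long collapse takes. Our proof relies on rare batch sequences, so the constant $C$ can be enormous, and we make no claim about practical training times.

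Several cases remain open: an exactly constant learning rate, equal decay on non-separable data, multiple outputs, and the lower layers of deep networks.

## REFERENCES

Anonymous. SGD and weight decay provably induce a low-rank bias in neural networks. Manuscript under double-blind review.

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85:219–227, 1957.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

K. Chen, C. Yi, and H. Yang. Towards better generalization: Weight decay induces low-rank bias for neural networks. arXiv:2410.02176, 2024.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

F. Flandoli, B. Gess, and M. Scheutzow. Synchronization by noise. *Probability Theory and Related Fields*, 168, 2017.

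S. Frei, G. Vardi, P. Bartlett, N. Srebro, and W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.

T. Galanti, Z. Siegel, A. Gupte, and T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794, 2022 (revised version).

S. Liang, T. Jacobs, and G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613, 2026.

J. Newman. Synchronisation of almost all trajectories of a random dynamical system. *Discrete and Continuous Dynamical Systems*, 40(7):4163–4177, 2020.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.

R. Sarussi, A. Brutzkus, and A. Globerson. Towards understanding learning in neural networks with linear teachers. *ICML*, 2021.

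Z. Wang and A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. arXiv:2305.16038, 2023.

R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu, and T. Che. Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.

## A PROOFS

We repeatedly use $\mu/2\le\mu_t\le\mu$, $\ 3/4\le\rho\le\rho_a\le1$ and $\|g\|\le1$.

**Proof of Lemma 1.** Homogeneity gives
$$\sum_ja_j\,g_j\cdot w_j=\frac1B\sum_{i\in\tilde S}r_iy_if(x_i)\le c_\ell.$$
Squaring equation 1 and summing over neurons yields
$$E^+\le(\rho_a^2+\mu_t^2)E+4\mu_tc_\ell\le(1-\mu_t\lambda_a)E+4\mu_tc_\ell.$$
Both claims follow. ∎

**Proof of Lemma 2.** On $K_s$ we have $\|z\|\le\sqrt2$, so $D\in[1/2,2]$. Put $P=\|w\|^2-a^2$ and $\Delta=\rho_a-\rho$. Expanding equation 1 gives the identity
$$P^+=\rho^2P-(2\rho\Delta-\mu_t^2\|g\|^2)a^2-(\Delta a+\mu_tg\cdot w)^2.\tag{5}$$

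*Regime (A).* Here $\Delta\ge2\mu_t^2$, so
$$P^+\le\rho^2P-\mu^2a^2/2.\tag{6}$$
Every map in equation 3 therefore sends $K_s$ into $K_s'=\{\|z\|^2\le1-\mu^2/8\}$.

*Regime (B).* Take $\mu_0\le\gamma^2/8$, and write $e$ for $se$. A step without a response fixes $z$. Otherwise, set $v=\mu_tu/\rho$. By equation 2, $e\cdot v\ge\gamma\|v\|$ and $\mu\gamma b/2\le\|v\|\le\gamma^2/4$. Also $z^+=(z+v)/(1+v\cdot z)$.

Let $h_1(z)=e\cdot z-\gamma/2$ and $h_2(z)=1+(e\cdot z)^2/2-\|z\|^2$. For $z\in K_s$, expansion gives
$$(1+v\cdot z)\,h_1(z^+)\ge h_1(z)+\gamma\|v\|(1-\|z\|/2)>0,$$
$$(1+v\cdot z)^2h_2(z^+)\ge h_2(z)+\|v\|(\gamma^2/2-\|v\|)>0.$$
Thus $z^+\in\operatorname{int}K_s$. The pairs $(z,v)$ satisfying these constraints form a compact set, and we let $K_s'$ be its image.

*Contraction.* We use the following form of Birkhoff's theorem (1957). Let $K$ be a compact convex body and let $K'\subset\operatorname{int}K$ be compact. A projective map with positive denominator on $K$ that sends $K$ into $K'$ contracts the Hilbert metric of $\operatorname{int}K$ by the factor $q=\tanh(\operatorname{diam}K'/4)<1$. The diameter is measured in that metric.

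Thus each response contracts the Hilbert distance by $q$, and no step increases it. On $K_s'$, the Hilbert and Euclidean metrics agree up to constant factors. ∎

**Proof of Lemma 3.** Write $\hat P=\|\hat w\|^2-\hat a^2$.

*Trapped neurons.* Set $\Phi=(-\hat P)^{1/2}$ in (A) and $\Phi=s\,e\cdot\hat w$ in (B). On $K_s'$, the ratio $\Phi/|\hat a|$ lies between two positive constants.

In (A), equation 6 and $a^2\ge-P$ show that every step multiplies $\Phi$ by at least $\Gamma'=(1+\mu^2/2)^{1/2}$. In (B), $\Phi$ never decreases, and a response increases it by at least $|\hat a|\mu\gamma b/2\ge\Phi\mu\gamma b/3$. A survivor's responses have lower density at least $1/m$, so we take $\Gamma'=(1+\mu\gamma b/3)^{1/m}$. Monotonicity of $\Phi$ gives $c_1$ in both regimes.

*Other neurons.* If a neuron eventually stops responding, $\hat w$ is eventually constant. It remains to treat a neuron that never enters $K_s$.

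In (A), such a neuron always has $P\ge0$. Equation 6 gives $0\le\hat P^+\le\hat P-\mu^2\hat a^2/2$. Hence $\hat P$, $\hat a$ and $\hat w$ are bounded, and we take $\Gamma=1$.

In (B), put $v=\mu_tg/\rho$ and $\epsilon=2\mu\le\gamma^2/4$. Then $\|v\|\le\epsilon$ and $e\cdot v\ge\gamma\|v\|$. Equations 1 and 5 give
$$\hat w^+=\hat w+\hat av,\qquad\hat a^+=\hat a+v\cdot\hat w,\qquad(1-\|v\|^2)\hat P\le\hat P^+\le\hat P+\hat a^2\|v\|^2.$$

Consider a maximal time interval, starting at $t_0$, on which $a$ has a fixed nonzero sign $s$. Measure the weights in units of $L=\max(|\hat a_{t_0}|,\|\hat w_{t_0}\|)$, and let $Q_t=\sum_{t_0\le\tau<t}|\hat a_\tau|\|v_\tau\|$. On this interval,
$$s\,e\cdot\hat w_t\ge\gamma Q_t-1,\qquad\|\hat w_t\|\le Q_t+1,\qquad\hat P_t\ge-1.$$
It follows that $|\hat a_t|\le Q_t+2$ and $\hat P_t\le1+\epsilon Q_t(Q_t+2)$.

Membership in $K_s$ means $s\,e\cdot\hat w\ge\gamma|\hat a|/2$ and $\hat P\le(e\cdot\hat w)^2/2$. Both hold once $Q_t$ exceeds a constant $Q_*$ depending only on $\gamma$. Since the neuron never enters $K_s$, we obtain $|\hat a_t|\le(Q_*+2)L$ in the original units.

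If $t_0>0$, then $\hat a_{t_0-1}$ is zero or has sign $-s$. Both $|\hat a_{t_0-1}|$ and $|\hat a_{t_0}|$ are therefore at most $\epsilon\|\hat w_{t_0-1}\|$. Hence $\|\hat w_{t_0}\|\ge(1-\epsilon^2)\|\hat w_{t_0-1}\|\ge2|\hat a_{t_0}|$, which gives $L^2\le2\hat P_{t_0}$.

Let $R_t=\max(E_0,\hat P_0,\dots,\hat P_t)$. We have shown that $\hat a_t^2\le C_\gamma R_t$ at all times, with $C_\gamma=2(Q_*+2)^2$. Thus
$$R_{t+1}\le(1+4C_\gamma\mu^2)R_t,\qquad\|\hat w_t\|^2\le(1+C_\gamma)R_t.$$
Take $\Gamma=1+4C_\gamma\mu^2$. For small $\mu_0$, both $\Gamma<\Gamma'$ and $\Gamma(1-\mu\lambda)<1$ hold. ∎

**Proof of Lemma 4.** Fix a training patch $x$, and condition on $\mathcal F_t$ and the batch. The numerator of $z^+\cdot x$ is the affine function
$$\varphi(\mu_t)=(1-2\mu_t\lambda)\,z\cdot x+\mu_t\,u\cdot x.$$
Its values at the endpoints of the learning-rate interval are a linear image of $(z\cdot x,u\cdot x)$, with determinant $\eta\mu\ne0$. Therefore $\max|\varphi|$ is at least a positive constant times $Y=\max(|z\cdot x|,|u\cdot x|)$.

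A nonzero affine function of a uniform variable satisfies $\mathbb P(|\varphi|\le\zeta\max|\varphi|)\le2\zeta$. Since $D\le2$, there is $C_3\ge1$ such that $\mathbb P(|z^+\cdot x|\le\zeta Y)\le C_3\zeta$ whenever $Y>0$. Integrating,
$$\mathbb E|z^+\cdot x|^{-\beta}\le\frac{C_3^\beta}{1-\beta}\,Y^{-\beta}.\tag{7}$$
Choose $\beta$ so small that $(1-p)C_3^\beta/(1-\beta)\le1-p/2$.

A neuron that is not dead responds to some pure batch, which is drawn with probability $p$. On that batch the terms of $u\cdot x$ have one sign, so $Y\ge bc_0$ for every $x$. On other batches we use $Y\ge|z\cdot x|$. Summing equation 7 over patches gives
$$\mathbb E[V(z_{t+1})\mid\mathcal F_t]\le(1-p/2)V(z_t)+C_4\quad\text{on }H_{t+1}.$$
Since $H_{t+1}\in\mathcal F_t$ and $H_{t+1}\subset H_t$, induction proves the first claim with $C_2=2C_4/p$.

After being trapped, a survivor almost surely responds to a pure batch, and equation 7 then makes $V$ finite. Apply the first claim from that time. Markov's inequality and the Borel–Cantelli lemma give $V(z_t)\le t^2$ eventually. Finally, $V(z)\ge\|z\|^{-\beta}$. ∎

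**Proof of Lemma 5.** Count time from the stopping time, and condition on the history. Let $\tau$ be the first time the patterns differ, and let $k_t$ count the first neuron's responses before time $t$.

If $\tau=t$, then $H_t$ holds, since two dead neurons never separate. Moreover, some patch satisfies $|z_t\cdot x|\le\|z_t-\tilde z_t\|\le C_1\delta q^{k_t}$. Hence
$$\mathbf 1_{\{\tau=t\}}\le(C_1\delta)^{\beta/2}q^{\beta k_t/2}V(z_t)^{1/2}\mathbf 1_{H_t}.$$
A neuron that is not dead responds with probability at least $1/m$. Therefore $\mathbb E[q^{\beta k_t}\mathbf 1_{H_t}]\le q_1^t$, where $q_1=1-(1-q^\beta)/m<1$. Cauchy–Schwarz and Lem. 4 give
$$\mathbb P(\tau<\infty)\le(C_1\delta)^{\beta/2}(V_0+C_2)^{1/2}\sum_{t\ge0}q_1^{t/2}.$$
This is at most $1/2$ for small $\delta$. ∎

**Proof of Lemma 6.** *Repeating a batch.* Suppose a trapped neuron responds to a pure batch with label $y$, where $y=s$ if $\alpha=0$. Let $x'$ be a patch of this batch, and put $\chi_x=sy\operatorname{sign}(x'\cdot x)$.

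The neuron keeps responding when the batch is repeated. For ReLU, this holds because $u$ is a nonnegative combination of patches of the batch, whose mutual inner products are positive. By purity, $\chi_xu\cdot x\ge bc_0$ for every training patch $x$.

Normalize $|\hat a|=1$ at the start. Then $\chi_x\hat w\cdot x$ starts above $-2$ and, by Lem. 3, increases by at least $c_1\mu bc_0/2$ per step. Once it is nonnegative, equation 3 gives
$$\chi_x\,z\cdot x\ge\mu bc_0/4\tag{8}$$
at all later steps. Thus equation 8 holds for all $x$ after a fixed number $T_1$ of repetitions. It determines the pattern and gives $V(z)\le V_0:=mN(\mu bc_0/4)^{-\beta}$.

If two of our neurons respond to such a batch, their patterns agree from repetition $T_1$ onward. By Lem. 2, a bounded number of further repetitions gives equation 4. For $\alpha>0$, any pure batch will do, and we are finished. For $\alpha=0$, it remains to produce a pure batch of label $s$ to which two neurons respond.

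*Reaching the correct class.* We first arrange that each neuron is dead or responds to a patch of $X_s$. This is already true if $X_s$ positively spans $\mathbb R^d$ or $X_{-s}$ is empty. Otherwise, Assumption 2 gives a unit vector $h$ and $\gamma_1>0$ with $h\cdot x\le-\gamma_1$ on $X_{-s}$.

Treat the neurons one at a time. While the current neuron responds to a patch of $X_{-s}$, present a pure batch of label $-s$ containing that patch. Neurons already treated do not respond, so their patterns are unchanged.

For the current neuron, $u\cdot z\le0$ and $h\cdot u\ge\gamma_1b$. Also $|\hat a^+|\le(\rho_a/\rho)|\hat a|\le(1+3\mu)|\hat a|$. Count time from the start of its treatment, normalize $|\hat a_0|=1$, and put $A_t=\sum_{\tau<t}|\hat a_\tau|$. Then $|\hat a_\tau|\le1+3\mu A_t$ for $\tau\le t$, and
$$h\cdot\hat w_t\ge\tfrac12\mu\gamma_1bA_t-2,\qquad\|\hat w_t\|^2\le4+4\mu^2A_t(1+3\mu A_t).$$
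For $\mu_0\le\gamma_1^2b^2/50$, these inequalities bound $A_t$ by a constant. Since $A_t\ge c_1t$, the treatment ends in bounded time.

*Moving within a component.* If no neuron is dead, two of them respond to patches in the same component of $X_s$. Join these patches by a path $x^{(0)},\dots,x^{(L)}$ with $L\le mN$.

At stage $l$, the first neuron responds to $x^{(l)}$. Take a pure batch of label $s$ containing this patch. If the second neuron responds to the batch, stop. Otherwise, repeat the batch $T_1$ times. The second pattern is unchanged, and equation 8 makes the first neuron respond to $x^{(l+1)}$. The procedure stops by stage $L$. ∎

**Proof of Theorem 2.** Lems. 1-3 in regime (A) do not use that the patches are fixed. The random factors lie in $[1/2,1]$, so these lemmas hold with $b$ halved.

Define patterns and $V$ using the current patches. Fix a patch $x$ at time $t+1$. If $B>1$, condition on all randomness of step $t$ except the first sample's factor. This determines $x$. The numerator of $z^+\cdot x$ is affine in the remaining factor, with slope at least $\mu\alpha r_0c_0/(2B)$ in absolute value. Hence $\mathbb P(|z^+\cdot x|\le\zeta)=O(\zeta)$. If $B=1$, the same bound follows from the proof of Lem. 4, because $|u\cdot x|\ge bc_0$.

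Thus $\mathbb E[V(z_{t+1})\mid\mathcal F_t]$ is uniformly bounded for $\beta=1/2$. This gives Lem. 4, and Lem. 5 follows as before.

A batch with the single label $y$ has $sy\,u\cdot x\ge bc_0$ for every patch $x$ at every time. The first part of the proof of Lem. 6 therefore applies with $\chi_x=sy$. The proof of Thm. 1(i) now gives the result. ∎

For the examples, let $e_j$ be the standard basis and $\mathbf 1$ the all-ones vector, and put $x_j=e_j-\mathbf 1/(2d)$. Then
$$\|x_j\|^2=1-\tfrac3{4d},\qquad x_j\cdot x_{j'}=-\tfrac3{4d}\ \ (j\ne j'),\qquad\mathbf 1\cdot x_j=\tfrac12.$$
The matrix $X$ with rows $x_j$ has singular values in $[1/2,1]$.

**Proof of Proposition 1.** Give $x_1,\dots,x_d$ arbitrary labels. The data are separable, both assumptions hold, and $\kappa=d$. Initialize $(w_j,a_j)=(x_j,y_j)$. Neuron $j$ then responds only to $x_j$, and $w_j$ remains a positive multiple of $x_j$.

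Let $\psi_j=\|w_j\|+|a_j|$, and let $\pi_j$ be the fraction of the batch equal to $x_j$. Equation 1 gives $\psi_j^+\ge(\rho+\mu_t\pi_jr_j/2)\psi_j$. If $\psi_j\le1$, then $r_j\ge\bar r:=\min_{|\zeta|\le1}|\ell'(\zeta)|$, and
$$\mathbb E[\psi_j/\psi_j^+\mid\mathcal F_t]\le1-\Big(\frac{\bar r}{2d}-2\lambda\Big)\mathbb E\mu_t+O(\mu^2).$$
The right-hand side is a constant below one for $\lambda<\bar r/(4d)$ and small $\mu$. If $\psi_j>1$, then $1/\psi_j^+\le2$. Thus $\mathbb E\sum_j1/\psi_j$ is bounded in time. By Fatou's lemma, $\limsup_t\min_j\psi_j>0$ almost surely.

By the conditional Borel–Cantelli lemma, infinitely many times at which $\min_j\psi_j$ is bounded below are followed by batches containing $x_1,\dots,x_d$ in turn. After these batches, every $\|w_j\|$ is bounded below. Since $\|W_t\|$ is bounded and $X$ is invertible, the claim follows. ∎

**Proof of Proposition 2.** Initialize $(w_j,a_j)=(x_j,1)$. Lem. 1 gives a lower bound $r_*>0$ on all $r_i$, valid from time zero for any data in the unit ball. Add the input $x_0=\epsilon\mathbf 1/\sqrt d$, with $\epsilon=r_*/(8md)$, and label all samples $+1$. The assumptions hold, the data are separable with $e=\mathbf 1/\sqrt d$, and $\kappa=1$.

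Every neuron starts in $K_+$. Whenever it responds, $u\cdot z>0$ and hence $u\cdot z^+>0$, so it still responds to some patch. All neurons survive, and Thm. 1 gives (i).

Call a batch *balanced* if each of $x_1,\dots,x_d$ makes up at least a fraction $1/(2m)$ of it. We claim that, as long as all batches are balanced,
$$w_j=\omega_j(x_j+\nu_jx_0),\qquad\omega_j>0,\qquad0\le\nu_j\le2m/r_*.$$
Such a neuron has $\|\nu_jx_0\|\le1/(4d)$, so it responds exactly to $x_j$ and $x_0$. In its vector $g$, the coefficient of $x_j$ is at least $r_*/(2m)$ and that of $x_0$ is at most one. The claim follows by induction.

The matrix with rows $w_j/\omega_j$ is within $1/4$ of $X$, so its singular values lie in $[1/4,5/4]$. The full batch is balanced, and under full-batch descent all $\omega_j$ are equal by symmetry. This proves (ii).

By the Chernoff bound, a random batch is unbalanced with probability at most $de^{-B/(8m)}$. A union bound over $T$ steps proves (iii). ∎
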